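# A Short Proof of the Step-Size Conditions for Online Federated Learning with Random Partial Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, elementary proof of the two convergence theorems of Gogineni, Werner, Huang, and Kuh for partial-sharing-based online federated learning (PSO-Fed). The setting is a linear model in feature space, with positive definite input correlation matrices, and with inputs and selection matrices that are independent over time. Let $\lambda_{\max}$ be the largest eigenvalue of the correlation matrices. We show that PSO-Fed converges in the mean for $0<\mu<2/\lambda_{\max}$, and that its small-step-size mean square deviation (MSD) recursion is stable for $0<\mu<1/\lambda_{\max}$. Both results follow from one convexity estimate. For the second, a fair coin toss reduces the problem to the Cauchy–Schwarz inequality. No entries of the second-moment matrices have to be computed, and the argument closes a gap in the original proofs. For bounded features, under a step-size condition set by the feature bound, the same estimate also controls the exact MSD.**

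***Index Terms*—Online federated learning, partial sharing, kernel least mean squares, mean-square stability.**

## I. Introduction

Federated learning lets many devices train a common model while their data stay local [1]. When the data arrive as a stream, exchanging the whole model in every round is costly. Partial sharing, used earlier for diffusion networks [2], lowers this cost by transmitting only some coordinates. The PSO-Fed algorithm [3], [4] applies this idea to a server and clients that run least mean squares (LMS) on random Fourier features [5].

The main theoretical results of [4] are two step-size conditions, one for convergence in the mean and one for stability of the MSD recursion. Their proofs evaluate the first and second moments of the communication matrices in two appendices, and then bound a product of three matrices in the block maximum norm. The framework was extended to asynchronous clients in [6]. The analysis of model poisoning in [7] retains the fourth-order input moments but uses the same norm bound, and the recent work [8] refers to this line of analysis for convergence.

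The norm bound leaves a gap. The server performs no LMS step, so the middle factor of the product has the eigenvalue one, and its norm is never below one. In addition, a second-moment matrix of the communication step can have block maximum norm greater than one (see Appendix A). The step-size conditions are nevertheless correct.

We prove them by following a single number, the largest mean-square error among the nodes. Communication cannot increase this number, local learning reduces it at the clients, and each upload passes a fixed share of that reduction to the server. This gives the mean theorem at once. The mean-square theorem follows by applying the same estimate to two copies of the recursion. In every round, a coin decides which copy takes a step of size $2\mu$ while the other rests. This also explains the factor of two between the conditions.

Bounding nodal mean-square errors by convexity is the method of Chen and Sayed [9], and Zhao and Sayed [10] treat random combination weights. In those works the weights are scalars and every node adapts. Our additions are the treatment of coordinatewise weights and of a server that does not adapt, together with the coin toss, which we have not seen used for this purpose. Expressing second moments of random matrix products through Kronecker products is classical [11].

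Section II recalls the algorithm, Section III contains the proofs, and Section IV concludes. The appendices comment on the earlier argument and on the assumptions. The proofs do not depend on them.

## II. Preliminaries

### A. PSO-Fed

At time $n\ge0$, client $k\in\{1,\dots,K\}$ observes a feature vector $\mathbf z_{k,n}\in\mathbb R^D$ and an output $y_{k,n}=\mathbf z_{k,n}^{\mathrm T}\mathbf w^\star+\nu_{k,n}$. The server holds $\mathbf w_n$ and client $k$ holds $\mathbf w_{k,n}$, with deterministic initial values. The server picks a set $\mathcal S_n$ of $C\ge1$ clients, and $a_{k,n}$ is the indicator of $k\in\mathcal S_n$. Diagonal zero-one selection matrices $\mathbf S_{k,n}$ mark the shared coordinates. One iteration consists of a download, an LMS step, and an upload:

$$
\begin{aligned}
\mathbf w'_{k,n}&=a_{k,n}\mathbf S_{k,n}\mathbf w_n+(\mathbf I-a_{k,n}\mathbf S_{k,n})\mathbf w_{k,n},\\
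\mathbf w_{k,n+1}&=\mathbf w'_{k,n}+\mu\,\mathbf z_{k,n}\big(y_{k,n}-\mathbf z_{k,n}^{\mathrm T}\mathbf w'_{k,n}\big),\\
\mathbf w_{n+1}&=\frac1C\sum_{k\in\mathcal S_n}\big(\mathbf S_{k,n+1}\mathbf w_{k,n+1}+(\mathbf I-\mathbf S_{k,n+1})\mathbf w_n\big).
\end{aligned}\tag{1}
$$

### B. Error Recursion

We write $[\cdot]_i$ and $[\cdot]_{ij}$ for blocks of size $D$ and $D\times D$, where $0\le i,j\le K$ and index $0$ is the server. Define

$$
\begin{aligned}
\widetilde{\mathbf w}_n&=\mathsf{col}\{\mathbf w^\star-\mathbf w_n,\ \mathbf w^\star-\mathbf w_{1,n},\dots,\mathbf w^\star-\mathbf w_{K,n}\},\\
\mathbf Z_n&=\mathsf{blockdiag}\{\mathbf 0,\mathbf z_{1,n},\dots,\mathbf z_{K,n}\},\qquad
\boldsymbol\nu_n=\mathsf{col}\{0,\nu_{1,n},\dots,\nu_{K,n}\}.
\end{aligned}
$$

Subtracting (1) from $\mathbf w^\star$ gives

$$
\widetilde{\mathbf w}_{n+1}=\mathbf B_{n+1}\big((\mathbf I-\mu\mathbf Z_n\mathbf Z_n^{\mathrm T})\mathbf A_n\widetilde{\mathbf w}_n-\mu\mathbf Z_n\boldsymbol\nu_n\big).\tag{2}
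$$

The download matrix $\mathbf A_n$ and the upload matrix $\mathbf B_{n+1}$ vanish outside the following blocks, where $1\le k\le K$:

$$
\begin{aligned}
&[\mathbf A_n]_{00}=\mathbf I,\qquad [\mathbf A_n]_{k0}=a_{k,n}\mathbf S_{k,n},\qquad [\mathbf A_n]_{kk}=\mathbf I-a_{k,n}\mathbf S_{k,n},\\
&[\mathbf B_{n+1}]_{00}=\mathbf I-\frac1C\sum_{l\in\mathcal S_n}\mathbf S_{l,n+1},\qquad
[\mathbf B_{n+1}]_{0k}=\frac{a_{k,n}}{C}\mathbf S_{k,n+1},\qquad [\mathbf B_{n+1}]_{kk}=\mathbf I.
\end{aligned}\tag{3}
$$

## III. Performance Analysis

We adopt the assumptions of [4] in the form in which its derivation uses them. In particular, A1 spells out two conditions that are implicit there (see Appendix B). The inputs, the noise, the selection matrices, and the client sets are four mutually independent processes, and the client sets are identically distributed.

**A1:** The matrices $\mathbf Z_n$ are independent over $n$. Each $\mathbf R_k=\mathbb E[\mathbf z_{k,n}\mathbf z_{k,n}^{\mathrm T}]$ is constant in time and positive definite.

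**A2:** The noise is zero-mean and white, with variance $\sigma_{\nu,k}^2$ at client $k$.

**A3:** The tuples $(\mathbf S_{1,n},\dots,\mathbf S_{K,n})$ are i.i.d. over $n$, and $\mathbb E[\mathbf S_{k,n}]=p_e\mathbf I$ with $0<p_e\le1$. The matrices within a tuple are either independent (uncoordinated sharing) or equal (coordinated sharing).

**A4:** The term of order $\mu^2$ in the transition matrix of the MSD recursion is dropped.

Sharing $M$ uniformly chosen coordinates gives $p_e=M/D$. Assumption A3 also covers the all-or-nothing model used for periodic sharing in [4, (51)].

Let $\boldsymbol{\mathcal R}=\mathsf{blockdiag}\{\mathbf 0,\mathbf R_1,\dots,\mathbf R_K\}$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues among all the $\mathbf R_k$. The mean and mean-square transition matrices of [4, (23), (28)] are

$$
\boldsymbol{\mathcal M}=\mathbb E[\mathbf B_1]\,(\mathbf I-\mu\boldsymbol{\mathcal R})\,\mathbb E[\mathbf A_0],\tag{4}
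$$

$$
\boldsymbol{\mathcal F}=\mathbb E[\mathbf B_1\otimes_b\mathbf B_1]\,\big(\mathbf I-\mu\,\mathbf I\otimes_b\boldsymbol{\mathcal R}-\mu\,\boldsymbol{\mathcal R}\otimes_b\mathbf I\big)\,\mathbb E[\mathbf A_0\otimes_b\mathbf A_0].\tag{5}
$$

The block Kronecker product $\otimes_b$ is the ordinary Kronecker product with its rows and columns reordered by one fixed permutation [12]. It is therefore bilinear and obeys the mixed-product rule.

Let $\mathbf m_n$ be the block vectorization of $\mathbb E[\widetilde{\mathbf w}_n\widetilde{\mathbf w}_n^{\mathrm T}]$, so that every weighted MSD is a linear function of $\mathbf m_n$. The MSD recursion [4, (33)] reads

$$
\mathbf m_{n+1}=\boldsymbol{\mathcal F}\mathbf m_n+\mu^2\boldsymbol\beta,\tag{6}
$$

where the constant vector $\boldsymbol\beta$ accounts for the noise.

### A. Energy Contraction

Expressions (4) and (5) average downloads and uploads separately, whereas in (3) they share random variables. We handle both situations together.

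- In the *decoupled model*, $\mathbf A_0,\mathbf B_1,\mathbf A_1,\mathbf B_2,\dots$ are replaced by mutually independent matrices with the same individual laws.
- In the *coupled model*, they are exactly as in (3), and we condition on the entire sequence of client sets.

In both models, $\mathbf A_0,(\mathbf B_1,\mathbf A_1),(\mathbf B_2,\mathbf A_2),\dots$ are independent, and $\mathbb E[\mathbf B_n]_{00}=(1-p_e)\mathbf I$. Moreover, each $\mathbf T\in\{\mathbf A_n,\mathbf B_n,\mathbf A_n\mathbf B_n\}$ satisfies

$$
[\mathbf T]_{ij}\text{ is diagonal and nonnegative},\qquad \sum_j[\mathbf T]_{ij}=\mathbf I,\qquad \mathbb E[\mathbf T]_{ij}=t_{ij}\mathbf I\tag{7}
$$

for some scalars $t_{ij}$. The first two properties are visible in (3) and pass to products. For the third, fix the client sets. Each block is then a fixed linear combination of $\mathbf I$, selection matrices, and products of two equal or independent selection matrices. All of these have means proportional to $\mathbf I$.

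For a random block vector $\mathbf x$, define

$$
V(\mathbf x)=\max_{0\le i\le K}\mathbb E\|[\mathbf x]_i\|^2 .
$$

*Lemma 1:* Let A3 hold, and consider either model. Let the matrices $\mathbf G_n=\mathsf{blockdiag}\{\mathbf I,\mathbf G_{1,n},\dots,\mathbf G_{K,n}\}$ be independent over $n$ and independent of all downloads and uploads. Suppose that, for some $\gamma\in[0,1)$,

$$
\mathbb E\|\mathbf G_{k,n}\mathbf v\|^2\le\gamma\|\mathbf v\|^2\quad\text{for all }k,\ n,\text{ and }\mathbf v\in\mathbb R^D .
$$

If $\mathbf x_0$ is deterministic and $\mathbf x_{n+1}=\mathbf B_{n+1}\mathbf G_n\mathbf A_n\mathbf x_n$, then

$$
V(\mathbf x_{n+1})\le\theta^{\,n}V(\mathbf x_0),\qquad \theta=1-p_e(1-\gamma)<1.\tag{8}
$$

*Proof:* Let $\mathbf T$ satisfy (7) and be independent of a random vector $\boldsymbol\psi$. Convexity of the square, applied to each coordinate, gives

$$
\mathbb E\|[\mathbf T\boldsymbol\psi]_i\|^2\le\sum_j\mathbb E\big([\boldsymbol\psi]_j^{\mathrm T}[\mathbf T]_{ij}[\boldsymbol\psi]_j\big)=\sum_jt_{ij}\,\mathbb E\|[\boldsymbol\psi]_j\|^2.\tag{9}
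$$

The $t_{ij}$ are nonnegative and sum to one over $j$, so $V(\mathbf T\boldsymbol\psi)\le V(\boldsymbol\psi)$.

Put $\mathbf u_n=\mathbf A_n\mathbf x_n$. Then $\mathbf u_{n+1}=\mathbf T\mathbf G_n\mathbf u_n$, where $\mathbf T=\mathbf A_{n+1}\mathbf B_{n+1}$ is independent of $\mathbf G_n\mathbf u_n$. The server block of $\mathbf G_n\mathbf u_n$ has mean square at most $V(\mathbf u_n)$, and each client block has mean square at most $\gamma V(\mathbf u_n)$. Since $[\mathbf B_{n+1}]_{k0}=\mathbf 0$ for $k\ge1$, we have, entrywise,

$$
[\mathbf T]_{i0}=[\mathbf A_{n+1}]_{i0}[\mathbf B_{n+1}]_{00}\le[\mathbf B_{n+1}]_{00}.
$$

Hence $t_{i0}\le1-p_e$ for every $i$, and (9) yields

$$
V(\mathbf u_{n+1})\le\max_i\big(t_{i0}+\gamma(1-t_{i0})\big)V(\mathbf u_n)\le\theta\,V(\mathbf u_n).
$$

Finally, $V(\mathbf x_{n+1})\le V(\mathbf G_n\mathbf u_n)\le V(\mathbf u_n)\le\theta^nV(\mathbf u_0)\le\theta^nV(\mathbf x_0)$. □

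### B. Mean Convergence Analysis

*Theorem 1 ([4, Theorem 1]):* Assume A1–A3 and

$$
0<\mu<2/\lambda_{\max}.\tag{10}
$$

Then the spectral radius satisfies $\rho(\boldsymbol{\mathcal M})<1$, and the iterates of (1) satisfy $\mathbb E[\widetilde{\mathbf w}_n]\to\mathbf 0$ geometrically.

*Proof:* Apply Lemma 1 with $\mathbf G_n=\mathbf I-\mu\boldsymbol{\mathcal R}$ and $\gamma=\max_{k,i}(1-\mu\lambda_i(\mathbf R_k))^2<1$. It gives $\|\mathbb E[\mathbf x_{n+1}]_i\|^2\le\theta^nV(\mathbf x_0)$.

In the decoupled model, $\mathbb E[\mathbf x_n]=\boldsymbol{\mathcal M}^n\mathbf x_0$ for every $\mathbf x_0$, so $\rho(\boldsymbol{\mathcal M})<1$.

In the coupled model, take $\mathbf x_0=\widetilde{\mathbf w}_0$. Averaging (2) over the inputs and the noise shows that $\mathbf x_n$ is the conditional mean of $\widetilde{\mathbf w}_n$ given the client sets and selection matrices. The bound is the same for all client sets, so it also holds for $\mathbb E[\widetilde{\mathbf w}_{n+1}]$. □

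### C. Mean-Square Convergence Analysis

*Theorem 2 ([4, Theorem 2]):* Assume A1–A4, and let the MSD evolve according to (6). If

$$
0<\mu<1/\lambda_{\max},\tag{11}
$$

then $\rho(\boldsymbol{\mathcal F})<1$. Consequently, $\mathbf m_n\to\mu^2(\mathbf I-\boldsymbol{\mathcal F})^{-1}\boldsymbol\beta$ from every initial condition, and every weighted MSD converges to a finite limit.

*Proof:* Put $\mathbf H=\mathbf I-2\mu\boldsymbol{\mathcal R}$ and $h=\max_{k,i}|1-2\mu\lambda_i(\mathbf R_k)|$. By (11), $h<1$. In the decoupled model, toss an independent fair coin at each time $n$, and set $(\mathbf G_n,\mathbf G_n')$ to $(\mathbf H,\mathbf I)$ or $(\mathbf I,\mathbf H)$ accordingly. Then

$$
\mathbb E[\mathbf G_n\otimes_b\mathbf G_n']=\tfrac12\,\mathbf H\otimes_b\mathbf I+\tfrac12\,\mathbf I\otimes_b\mathbf H
=\mathbf I-\mu\,\mathbf I\otimes_b\boldsymbol{\mathcal R}-\mu\,\boldsymbol{\mathcal R}\otimes_b\mathbf I ,
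$$

which is the middle factor of (5). Let

$$
\boldsymbol\Phi_n=(\mathbf B_{n+1}\mathbf G_n\mathbf A_n)\cdots(\mathbf B_1\mathbf G_0\mathbf A_0),
$$

and define $\boldsymbol\Phi_n'$ with the same downloads and uploads but with $\mathbf G'$ in place of $\mathbf G$. Independence and the mixed-product rule give

$$
\boldsymbol{\mathcal F}^{\,n+1}=\mathbb E[\boldsymbol\Phi_n\otimes_b\boldsymbol\Phi_n'].\tag{12}
$$

Each of the sequences $\mathbf G_n$ and $\mathbf G'_n$ satisfies Lemma 1 with $\gamma=(1+h^2)/2<1$. Taking the standard basis vectors as $\mathbf x_0$ shows that every entry of $\boldsymbol\Phi_n$ and of $\boldsymbol\Phi_n'$ has mean square at most $\theta^n$. By (12) and the Cauchy–Schwarz inequality, every entry of $\boldsymbol{\mathcal F}^{\,n+1}$ has modulus at most $\theta^n$. Therefore,

$$
\rho(\boldsymbol{\mathcal F})\le\theta=1-\tfrac12\,p_e(1-h^2)<1,
$$

and iterating (6) gives the limit. □

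The constants in (10) and (11) cannot be increased in general. For $K=C=D=1$ and $p_e=1$, the matrices $\boldsymbol{\mathcal M}$ and $\boldsymbol{\mathcal F}$ have the eigenvalues $1-\mu\lambda_{\max}$ and $1-2\mu\lambda_{\max}$, respectively.

### D. Mean Square Deviation Without A4

The proofs of the two theorems are now complete. As in [4], Theorem 2 concerns the approximate recursion (6). Condition (11) alone does not control the exact MSD. In the scalar case above with standard Gaussian inputs, each iteration multiplies the exact MSD by $1-2\mu+3\mu^2$, which exceeds one for $2/3<\mu<1$. For bounded features, however, our estimate applies to (1) directly.

*Corollary 1:* Assume A1–A3, $\|\mathbf z_{k,n}\|^2\le\kappa$, and $0<\mu<2/\kappa$. Set

$$
\gamma=1-\mu(2-\mu\kappa)\lambda_{\min},\qquad
L=\frac{\mu\max_k\sigma_{\nu,k}^2\operatorname{trace}(\mathbf R_k)}{(2-\mu\kappa)\lambda_{\min}} .
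$$

Then the iterates of (1) satisfy $V(\widetilde{\mathbf w}_{n+1})\le L+\theta^nV(\widetilde{\mathbf w}_0)$, with $\theta$ as in (8).

*Proof:* For $\mathbf z=\mathbf z_{k,n}$ and fixed $\mathbf v$,

$$
\mathbb E\|(\mathbf I-\mu\mathbf z\mathbf z^{\mathrm T})\mathbf v\|^2=\|\mathbf v\|^2-\mu\,\mathbb E\big[(2-\mu\|\mathbf z\|^2)(\mathbf z^{\mathrm T}\mathbf v)^2\big]\le\gamma\|\mathbf v\|^2 .
$$

Work in the coupled model with $\mathbf u_n=\mathbf A_n\widetilde{\mathbf w}_n$, and suppose that $V(\mathbf u_n)\le L+\delta$ with $\delta\ge0$. By A2, the noise adds $\mu^2\sigma_{\nu,k}^2\operatorname{trace}(\mathbf R_k)\le(1-\gamma)L$ to the mean square of client $k$. After the LMS step, the mean squares are thus at most $L+\gamma\delta$ at the clients and $L+\delta$ at the server.

Inequality (9), with $t_{i0}\le1-p_e$, gives $V(\widetilde{\mathbf w}_{n+1})\le L+\delta$ and $V(\mathbf u_{n+1})\le L+\theta\delta$. Induct from $\delta=V(\widetilde{\mathbf w}_0)$, and average over the client sets. □

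The cosine features of [4, (7)] have $\kappa=2$, so the corollary covers $0<\mu<1$ for them.

## IV. Conclusions

Under A1–A3, one convexity estimate yields the mean convergence condition of PSO-Fed. Combined with a coin toss, it also yields the stability condition for the small-step-size MSD recursion. Coordinated and uncoordinated sharing need no separate calculations. The analysis requires selection matrices that are independent over time, as does that of [4]. It does not cover the deterministic circular shifts used in the implementation in [4], or temporally correlated inputs.

## Appendix A: The Block Maximum Norm Argument

The proofs in [4] require the middle factors of (4) and (5) to have norm below one. The server block of $\boldsymbol{\mathcal R}$ is zero, so both factors have the eigenvalue one for every $\mu$. No induced norm can meet this requirement.

The proof of [4, Theorem 2] also infers $\|\mathbb E[\mathbf A_0\otimes_b\mathbf A_0]\|_{b,\infty}=1$ from unit row sums. This matrix represents the map $\mathbf X\mapsto\mathbb E[\mathbf A_0\mathbf X\mathbf A_0^{\mathrm T}]$, and the block maximum norm of $\mathbf X$ is the largest Frobenius norm of its blocks. Take $K=C=1$ and $D=2$, with $\mathbf S_{1,0}$ uniform on $\{\mathbf e_1\mathbf e_1^{\mathrm T},\mathbf e_2\mathbf e_2^{\mathrm T}\}$. Let

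$$
[\mathbf X]_{00}=[\mathbf X]_{11}=\mathbf e_1\mathbf e_1^{\mathrm T},\qquad
[\mathbf X]_{01}=[\mathbf X]_{10}=\mathbf e_1\mathbf e_2^{\mathrm T}.
$$

For either selection, $[\mathbf A_0\mathbf X\mathbf A_0^{\mathrm T}]_{11}=\mathbf e_1\mathbf e_1^{\mathrm T}+\mathbf e_1\mathbf e_2^{\mathrm T}$. The norm in question is therefore at least $\sqrt2$.

## Appendix B: The Two Conditions Made Explicit in A1

*Positive definiteness.* The proof of [4, Theorem 1] ends by solving $|1-\mu\lambda_i(\mathbf R_k)|<1$ for all $k$ and $i$, which presupposes that every $\mathbf R_k$ is positive definite. The proof of [4, Theorem 2] ends similarly. Some such condition is necessary. If all the $\mathbf R_k$ annihilate a vector $\mathbf v\ne\mathbf 0$, then $\boldsymbol{\mathcal M}$ fixes $\mathsf{col}\{\mathbf v,\dots,\mathbf v\}$ and $\boldsymbol{\mathcal F}$ fixes its block Kronecker square.

*Independence over time.* The derivation of [4, (23)] treats the current input as independent of the current error, an assumption stated explicitly in [3]. Stationarity alone is insufficient. In the scalar case with $z_n=z$ for a single Gaussian variable $z$, the mean error is multiplied after $n$ steps by $\mathbb E(1-\mu z^2)^n$, which is unbounded for every $\mu>0$. The conclusions $\rho(\boldsymbol{\mathcal M})<1$ and $\rho(\boldsymbol{\mathcal F})<1$ do not use this part of A1.
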